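# Kernel-based learning with guarantees for agents with limited memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-agent scheme of Kowalczyk, Wachel and Rojas, agents relay the numerators and denominators of their kernel estimates. The same data arrive many times, so every agent stores one tuple from each of the $M$ agents to avoid double counting. We ask how much of the benefit of collaboration survives with less memory. The answer is the geometric mean of the memory and the network size. A simple rule that keeps $2s$ running tuples and no identifiers pools the data of order $\sqrt{sM}$ equally informed agents, however the tuples are ordered and repeated. With $S$ bits, order $\sqrt{SM}$ is attainable and optimal among all algorithms, whereas duplicate-insensitive sketches reach only order $S$. Non-asymptotic bounds are also given for unequally informed agents.

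## 1 Introduction

Agents that observe a common phenomenon can improve their models by passing local summaries through a network. If the network has cycles, or messages are retransmitted, a summary may reach an agent many times. Treating each copy as new evidence invalidates the confidence bounds.

Kowalczyk, Wachel and Rojas [1] address this problem for kernel regression. Each agent keeps a container with one tuple per origin and estimation point, and sums the stored tuples. The result is a pooled estimate with a finite-sample error bound, but the container grows linearly with the number $M$ of agents. We ask: *what can be guaranteed by an agent that receives the same traffic but has a much smaller container?*

Several techniques cope with repetitions in little memory. Selecting the tightest available estimate [2] certifies the accuracy of one agent, as does covariance intersection [3] in the scalar case. Order- and duplicate-insensitive synopses [4, 5] approximate the pooled sum. The best distinct-element sketches have relative error of order $S^{-1/2}$ with $S$ bits [6, 7], which corresponds to pooling order $S$ agents. General-purpose duplicate filters saturate on long streams [8]. None of these guarantees improves as the network grows. Work on memory-limited regression, *e.g.* [9], assumes that each arrival is a fresh sample. Protocols such as push-sum [10] avoid repetitions by controlling how messages are delivered, which a receiver alone cannot do.

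Our starting point is that an agent need not recognize duplicates, or approximate the pooled sum. It only needs a large collection of tuples that certainly contains no duplicates. The contributions are the following.

- We give an aggregation rule that never counts a measurement twice and needs neither identifiers nor the value of $M$. With two running tuples, its denominator is at least a constant times the $\ell_2$ norm of the agents' denominators, with a probability that we quantify. The best single tuple gives their $\ell_\infty$ norm and the full container gives their $\ell_1$ norm. Additional memory interpolates between $\ell_2$ and $\ell_1$ (Theorem 1).
- We prove a lower bound for all finite-memory algorithms, including nonlinear ones and those that share memory between estimation points (Theorem 2).
- For equally informed agents, we show that $S$ bits are worth $\Theta(\sqrt{SM})$ agents, with no logarithmic gap (Corollary 1).

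Section 2 sets up the problem. Sections 3 and 4 present the algorithm and the lower bound, Section 5 compares the methods, and Section 6 concludes. The remaining proofs and the technical lemmas form the Appendix.

## 2 Problem formulation

### 2.1 Observations and tuples

Agent $i\in\{1,\dots,M\}$ observes $y_{i,n}=m(\xi_{i,n})+\eta_{i,n}$ for $n\in\mathbb N$. Let $\mathcal X\subset\mathbb R^p$ be a finite set of estimation points, and let $K_h(x,\xi)=K(\|x-\xi\|_2/h)$. As in [1], the agent issues tuples $T_{i,t}(x)=(\psi_{i,t}(x),\kappa_{i,t}(x),x)$, where

$$
\psi_{i,t}(x)=\sum_{n\le t}K_h(x,\xi_{i,n})\,y_{i,n},\qquad 
\kappa_{i,t}(x)=\sum_{n\le t}K_h(x,\xi_{i,n}).
$$

We call $\kappa_{i,t}(x)$ the *mass* of the tuple.

*Assumption 1.* The map $m\colon\mathbb R^p\to\mathbb R^d$ is $L$-Lipschitz in the Euclidean norms, with $L>0$.

*Assumption 2.* The kernel takes values in $[0,1]$, vanishes outside $[-1,1]$, and has $K(0)=1$.

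### 2.2 Traffic and containers

We follow one receiving agent. Its *schedule* is the sequence of indices $(i,t,x)$ of the tuples that reach it, its own included. Tuples may be lost, repeated or reordered, and old versions may follow new ones. The topology and the relaying rules matter only through the schedule.

Each agent draws once a *label* $U_i$, uniform on $[0,1)$, and attaches it to its tuples.

*Assumption 3.* The labels are independent of one another and of the inputs and the schedule. The noise is independent of the inputs, schedule and labels jointly. With the noise variables ordered by time and then by agent,

$$
\mathbb E\{\exp(\gamma^\top\eta_{i,n})\mid\text{earlier noise}\}\le \exp(\sigma^2\|\gamma\|_2^2/2),\qquad\gamma\in\mathbb R^d .
$$

Unlike the assumptions of [1], this excludes feedback from the noise to the inputs. It covers independent noise and randomly set flags, as in the experiments of [1].

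A *container with $k$ bits* has a state with at most $2^k$ values. After each arrival, the new state is any measurable function of the old state, the tuple with its indices, the position in the stream, and a random seed. The seed includes all labels, is independent of the data and the schedule, and costs no memory. Estimates are functions of the state, the position and the seed.

## 3 Aggregation in small memory

We first record what a duplicate-free sum certifies. This is the fixed-design form of the bound in [1].

**Lemma 1.** *Under Assumptions 1–3, let $(\Psi,\mathcal K)$ be a sum of pairs $(\psi,\kappa)$ from tuples at $x$ issued by distinct agents. Suppose that the tuples are selected using only the inputs, schedule and labels. Conditionally on these, if $\mathcal K>0$, then with probability at least $1-\delta$,*

$$
\Big\|\frac{\Psi}{\mathcal K}-m(x)\Big\|_2\le Lh+2\sigma\sqrt{\frac{\log(2^{d/2}/\delta)}{\mathcal K}}. \tag{1}
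$$

*Proof.* Deferred to the Appendix. ∎

The task is therefore to make $\mathcal K$ large. The container for $x$ has $s$ slots, where $1\le s\le M$. A label $U$ determines a slot $b=\lfloor sU\rfloor$ and a phase $u=sU-b$, which are independent and uniform. The *marks* of its owner are the numbers $2^{j+u}$, $j\in\mathbb Z$. Thus each agent has exactly one mark in each octave $[2^j,2^{j+1})$.

Every slot has a cursor that only moves forward. A tuple is accepted when its mass is enough to carry the cursor to a new mark of its owner.

**Algorithm 1** (aggregation at one point $x$). Slot $b$ holds a cursor $\tau_b$, a running sum $(\Psi_b,\mathcal K_b)$ and a record $(\Psi_b^*,\mathcal K_b^*)$, all initially zero. When a tuple $(\psi,\kappa,x)$ with $\kappa>0$ arrives:

1. Find its slot $b$ and the largest mark $z\le\tau_b+\kappa$ of its owner.
2. If $z\le\tau_b$, discard the tuple and skip the remaining steps.
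3. If $\tau_b<2^{\lfloor\log_2z\rfloor}$, reset $(\Psi_b,\mathcal K_b)$ to zero.
4. Add $(\psi,\kappa)$ to $(\Psi_b,\mathcal K_b)$ and set $\tau_b\leftarrow z$.
5. If $\mathcal K_b>\mathcal K_b^*$, copy the running sum into the record.

At any time the output is $(\Psi,\mathcal K)=\sum_b(\Psi_b^*,\mathcal K_b^*)$ and $\hat m(x)=\Psi/\mathcal K$.

Accepting values in a short window above the last accepted value is the device of Samuels and Steele [11] for selecting an increasing subsequence online. Here it serves to exclude repetitions.

**Lemma 2.** *For every schedule and all labels:*

*(a) the output is a sum of tuples from distinct agents;*

*(b) $\mathcal K\ge\frac14\sum_b\tau_b$;*

*(c) deleting arrivals from the schedule cannot increase any final cursor.*

*Proof.* (a) Each agent uses a single slot. The marks accepted into one running sum increase strictly and lie in one octave, where each agent has only one mark.

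(b) Let $\tau_b\in[2^j,2^{j+1})$. The acceptances with $z\ge2^{j-1}$ moved the cursor from below $\tau_b/2$ to $\tau_b$. Each moved it by at most the accepted mass, so these masses total at least $\tau_b/2$. They belong to at most two running sums, hence $\mathcal K_b^*\ge\tau_b/4$.

(c) An arrival replaces $\tau$ by the maximum of $\tau$ and the largest mark not exceeding $\tau+\kappa$. This map is nondecreasing in $\tau$, and its value is at least $\tau$. Induction over the arrivals gives the claim. ∎

Fix $x$ and a number of arrivals. Let $\kappa_i$ be the largest mass received at $x$ from agent $i$, or zero if there is none, and put $\boldsymbol\kappa=(\kappa_1,\dots,\kappa_M)$. The full container of [1] pools mass $\|\boldsymbol\kappa\|_1$. Define

$$
N_s=\max\Big\{\sum_iw_i\kappa_i:\ w\in[0,1]^M,\ \sum_iw_i^2\le s\Big\}. \tag{2}
$$

This is the interpolation norm between $\ell_1$ and $\ell_2$ familiar from Rademacher sums [12]. We have $N_1=\|\boldsymbol\kappa\|_2$ and $N_M=\|\boldsymbol\kappa\|_1$. Moreover, $N_s$ is at least $\sqrt{s/M}\,\|\boldsymbol\kappa\|_1$ and at least the sum of the $s$ largest masses. If all masses equal $\kappa$, then $N_s=\kappa\sqrt{sM}$.

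**Theorem 1.** *Under Assumptions 1–3, condition on the inputs and the schedule, and suppose that $\boldsymbol\kappa\ne0$. The output of Algorithm 1 satisfies (1) with probability at least $1-\delta$. Furthermore, $\mathcal K\ge\|\boldsymbol\kappa\|_\infty/8$ always, and*

$$
\mathbb P\Big\{\mathcal K<\frac{N_s}{32}\Big\}\le\exp\Big(-\frac{N_s}{7\|\boldsymbol\kappa\|_\infty}\Big). \tag{3}
$$

*In particular, for every $\delta\le1/2$, we have $\mathcal K\ge N_s/(56\log(1/\delta))$ with probability at least $1-\delta$.*

*Proof.* The decisions of the algorithm do not use the numerators, so (1) follows from Lemmas 1 and 2(a). After an arrival of mass $\kappa$, the cursor of its slot is at least $\kappa/2$. Lemma 2(b) then gives $\mathcal K\ge\kappa_*/8$, where $\kappa_*=\|\boldsymbol\kappa\|_\infty$.

For (3), it suffices to bound the probability that the cursors sum to at most $A=N_s/8$. By Lemma 2(c), we may assume that each agent with $\kappa_i>0$ arrives exactly once, with mass $\kappa_i$. Number these agents in order of arrival, and let $Y_i$ be the sum of the cursors after arrival $i$. The label $U_i$ is now independent of the past.

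If the selected slot has cursor $\tau$, the interval $[\tau+\kappa_i/2,\tau+\kappa_i]$ contains a mark of agent $i$ with probability

$$
\log_2\Big(1+\frac{\kappa_i}{2\tau+\kappa_i}\Big)\ge\frac{\kappa_i}{2\tau+\kappa_i}.
$$

The right side is convex in $\tau$. Averaging over the slot shows that, on $\{Y_{i-1}\le A\}$, the increment $Y_i-Y_{i-1}$ is at least $\kappa_i/2$ with conditional probability at least

$$
a_i=\frac{\kappa_i}{2A/s+\kappa_i}.
$$

Since $1-e^{-v}\ge v/2$ on $[0,1]$ and $Y_i$ is nondecreasing,

$$
\mathbb E\big\{e^{-2Y_i/\kappa_*}\mathbf 1_{Y_i\le A}\big\}\le e^{-a_i\kappa_i/(2\kappa_*)}\,\mathbb E\big\{e^{-2Y_{i-1}/\kappa_*}\mathbf 1_{Y_{i-1}\le A}\big\}.
$$

Hence the final sum $Y$ satisfies $\mathbb P\{Y\le A\}\le\exp\big((2A-\frac12\sum_ia_i\kappa_i)/\kappa_*\big)$. For a maximizer $w$ in (2), the Cauchy–Schwarz inequality gives

$$
N_s^2\le\Big(\sum_ia_i\kappa_i\Big)\sum_iw_i^2\Big(\frac{2A}s+\kappa_i\Big)\le\frac54N_s\sum_ia_i\kappa_i .
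$$

The exponent is thus at most $(\frac14-\frac25)N_s/\kappa_*\le-N_s/(7\kappa_*)$, which proves (3). For the last claim, use (3) if $N_s\ge7\kappa_*\log(1/\delta)$, and $\mathcal K\ge\kappa_*/8$ otherwise. ∎

The agent knows $\mathcal K$, so it can always evaluate (1). Unlucky labels can widen this bound but cannot invalidate it. Note also that $N_s$ refers to the newest tuples received, although the algorithm never replaces an individual summand by a newer version.

## 4 Limits of small containers

A container could do much more than select and add tuples. It could, for example, admit duplicates and then try to cancel their effect. The next theorem applies to every such strategy.

Let $d=1$, and let the points of $\mathcal X$ be at least $\Delta>h$ apart, with $\Delta=\infty$ for a single point. Fix integers $\kappa_1\ge\dots\ge\kappa_M\ge1$. Agent $i$ measures $\kappa_i$ times at each $x\in\mathcal X$ and then issues one tuple per point, which has mass $\kappa_i$. For an integer $1\le S\le M$, put

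$$
N_S^+=\sum_{i=1}^M\kappa_i\min\{1,\sqrt{S/i}\}.
$$

**Theorem 2.** *There is a random schedule, delivering each tuple with probability at least $1/2$, with the following property. For every container with $S|\mathcal X|$ bits in total, there are a map $m$ and a noise satisfying Assumptions 1 and 3 such that*

$$
\frac1{|\mathcal X|}\sum_{x\in\mathcal X}\mathbb P\bigg\{|\hat m(x)-m(x)|\ge c\min\Big(L\Delta,\frac{\sigma}{\sqrt{N_S^+}}\Big)\bigg\}\ge\frac9{10}.
$$

*Here $c>0$ is an absolute constant.*

*Proof.* Deferred to the Appendix. ∎

On this schedule the full container pools expected mass at least $\|\boldsymbol\kappa\|_1/2$ at every point, so the loss is due to memory. The schedule can occur in the protocol of [1], since one neighbour holding the tuples may relay them in any order.

The squares of the weights in $N_S^+$ sum to at most $S\log(eM/S)$. Rescaling them to be feasible in (2) gives

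$$
N_S^+\le\sqrt{\log(eM/S)}\;N_S. \tag{4}
$$

Up to this factor, Theorems 1 and 2 depend on the masses in the same way. The first counts stored numbers, however, and the second counts bits.

For equal masses, the idea of the proof is as follows. About $\sqrt{SM}$ randomly chosen agents produce half of the traffic, each at an unknown rate, and the others appear at most once. The stream consists of about $\sqrt{M/S}$ rounds. The container cannot remember which agents are the frequent ones, and as a result each round adds only $O(S)$ agents' worth of Fisher information.

## 5 Comparison for equally informed agents

For equal masses both discrepancies can be removed. Consider one point $x$ and $d=1$. Each agent measures $\kappa$ times at $x$ and issues one tuple. To allow finite precision, suppose that $|m(x)|\le\bar m$ for a known $\bar m\ge\sigma$.

A container *guarantees error $\epsilon$* if $\mathbb P\{|\hat m(x)-m(x)|\le\epsilon\}\ge5/6$ for every admissible $m$ and noise, on every deterministic schedule in which at least $M/4$ agents are heard.

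**Corollary 1.** *There is an absolute constant $C$ such that, for $C\log(2M\kappa\bar m/\sigma)\le S\le M$, the smallest error that a container with $S$ bits can guarantee is, up to absolute constant factors,*

$$
\frac{\sigma}{\sqrt\kappa\,(SM)^{1/4}}.
$$

*Proof.* For the lower bound, note that $N_S^+\le2\kappa\sqrt{SM}$. In Theorem 2 the expected fraction of agents heard is at least $1/2$, so at least $M/4$ are heard with probability at least $1/3$. This event and the error event occur together with probability at least $1/3-1/10>1/6$. Some admissible deterministic schedule therefore has error probability above $1/6$.

For the upper bound, we replace the cursors by a bitmap. Let $k=\lfloor S/4\rfloor$ and $P=\lceil\sqrt{M/k}\rceil$. Use each label to select a uniform cell in a table of $P$ pages with $2k$ cells each. Store only the number of the current page and a bitmap of that page. Accept a tuple if its cell is on the current page and unmarked, and then mark the cell. After $k$ acceptances, move to the next page and clear the bitmap. Stop after page $P$. No agent is accepted twice.

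At an agent's first arrival its label is independent of the past. Unless the procedure has stopped, it is accepted with conditional probability at least $1/(2P)$. The number of acceptances therefore stochastically dominates

$$
\min\{Pk,\ \mathrm{Bin}(\lceil M/4\rceil,1/(2P))\}.
$$

Here $Pk\ge\sqrt{kM}$, and the binomial mean is at least $\sqrt{kM}/16$. By the Chernoff bound, at least $\sqrt{kM}/32$ agents are accepted with probability $11/12$ or more, if $C$ is large. Lemma 1 with $\delta=1/12$ gives the stated error; its bias term is absent because all measurements are at $x$.

Finally, round each accepted ratio $\psi/\kappa$ to a multiple of $\sigma/\sqrt{\kappa M}$, which does not change the order of the error. On the event of Lemma 1, the sum of the rounded ratios has absolute value at most $6M\bar m$. It can thus be accumulated in modular arithmetic with $O(\log(2M\kappa\bar m/\sigma))$ bits. The page number and bitmap determine the number of summands, and the total memory is at most $S$ bits. ∎

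Following [4], call a container a *synopsis* if it does not use the position in the stream and, for each seed, its state depends only on the set of distinct tuples received. The next statement is a statistical version of the distinct-elements lower bound [6]. We include it to compare the methods in the same model.

**Proposition 1.** *A synopsis with $S\ge1$ bits cannot guarantee an error below $c\sigma/\sqrt{\kappa S}$, where $c>0$ is an absolute constant.*

*Proof.* Deferred to the Appendix. ∎

Writing the guaranteed error as $\sigma/\sqrt{\kappa M_{\rm eff}}$, up to constants, we obtain the following comparison.

| Container | Memory | $M_{\rm eff}$ |
|---|---|---|
| One tuple per origin [1] | $M$ tuples | $M$ |
| Tightest single tuple, as in [2] | one tuple | $1$ |
| Any synopsis | $S$ bits | $O(S)$ |
| Algorithm 1 | $2s$ tuples and $s$ cursors | $\Omega(\sqrt{sM})$ |
| Best possible | $S$ bits | $\Theta(\sqrt{SM})$ |

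## 6 Conclusions

To match the full container of [1] within a constant factor on every schedule, an agent needs memory linear in $M$. Below that level the loss is gradual, and even two running tuples pool order $\sqrt M$ agents with a valid confidence bound. This gain requires a state that depends on the order or the repetition of arrivals, which synopses exclude by design.

Two questions remain open. For unequal masses, our bounds differ by the factor in (4) and by the distinction between numbers and bits. Also, Algorithm 1 selects tuples by mass, so its analysis does not extend to inputs that react to past noise.

## Appendix

**Proof of Lemma 1.** Condition on the inputs, schedule and labels. Each measurement enters $\Psi$ at most once, with a fixed weight $v_{i,n}\in[0,1]$, and the weights sum to $\mathcal K$. Only inputs within distance $h$ of $x$ have positive weight, so the bias is at most $Lh$.

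Let $Z=\sum v_{i,n}\eta_{i,n}/(\sigma\sqrt{\mathcal K})$. Since $\sum v_{i,n}^2\le\mathcal K$, Assumption 3 gives $\mathbb Ee^{\gamma^\top Z}\le e^{\|\gamma\|_2^2/2}$. Averaging over $\gamma\sim\mathcal N(0,I/2)$ yields $\mathbb Ee^{\|Z\|_2^2/4}\le2^{d/2}$. Markov's inequality gives (1). ∎

**Proof of Theorem 2.** Rescale the outputs so that $\sigma=1$. We use Lemmas 3 and 4, which are proved below.

*Step 1: the family of problems.* Let $\theta=(\theta_x)_{x\in\mathcal X}$ satisfy $0\le\theta_x\le\min\{L\Delta,1/(12\sqrt{\kappa_1})\}$. The map $m(\xi)=\min_x(\theta_x+L\|\xi-x\|_2)$ is $L$-Lipschitz and has $m(x)=\theta_x$.

Apply Lemma 3 independently to each pair $(i,x)$. This gives an admissible noise under which the numerators $\psi_{i,x}$ are independent, with densities $f_{\kappa_i,\theta_x}$. Their scores $\ell_{i,x}=\partial_{\theta_x}\log f_{\kappa_i,\theta_x}(\psi_{i,x})$ satisfy

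$$
\mathbb E\ell_{i,x}=0,\qquad|\ell_{i,x}|\le12\sqrt{\kappa_i}.
$$

Fix the seed, and let $\omega$ be the final state. Its Fisher information about $\theta_x$ is

$$
J_x(\theta)=\mathbb E\Big(\mathbb E\Big\{\sum_i\ell_{i,x}\,\Big|\,\omega\Big\}\Big)^2 .
$$

Steps 2–5 prove that, for an absolute constant $C_0\ge1$,

$$
\sum_xJ_x(\theta)\le C_0|\mathcal X|N_S^+. \tag{5}
$$

*Step 2: the schedule.* For $j\ge1$ with $S4^{j-1}<M$, let block $j$ consist of the agents $S4^{j-1}<i\le\min(S4^j,M)$. Their masses are at most $\bar\kappa_j:=\kappa_{S4^{j-1}}$. We have

$$
\Lambda:=\sum_{i\le S}\kappa_i+\sum_jS2^j\bar\kappa_j\le3N_S^+. \tag{6}
$$

Indeed, $2S\bar\kappa_1\le2\sum_{i\le S}\kappa_i$. For $j\ge2$, block $j-1$ contains $3S4^{j-2}$ agents, and each contributes at least $2^{1-j}\bar\kappa_j$ to $N_S^+$. Their total contribution is at least $\frac38S2^j\bar\kappa_j$.

At each $x$, split the tuples of block $j$ into at most $S2^j$ fixed groups of size at most $2^j$. Each tuple of an agent $i\le S$ forms a group by itself. Reserve $2^j$ rounds for block $j$, shared by all $x$, and number all reserved rounds $1,\dots,R$. A group $g$ is *active* in a fixed set $\mathcal R_g$ of $|g|-1$ rounds of its block.

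Independently for each group, draw:

- a uniform bijection $r\mapsto z_{g,r}$ from $\{0\}\cup\mathcal R_g$ onto $g$, whose value $z_{g,0}$ is called the *leader*;
- independently of it, a rate $q_g$ with density $\nu(q)=4\cos^2(2\pi(q-\frac12))$ on $[\frac14,\frac34]$;
- given these, independent Bernoulli$(q_g)$ variables $e_{g,r}$, $r\in\mathcal R_g$.

Round $0$ delivers all leaders. In round $r\ge1$, each active group delivers its leader if $e_{g,r}=1$, and $z_{g,r}$ otherwise. Within every round the groups act in a fixed order. Each tuple is delivered with probability at least $1/2$. Note that $\nu(q)=\nu(1-q)$, that $\nu$ vanishes at both endpoints, and that $\int(\nu')^2/\nu=16\pi^2$.

*Step 3: rewriting the score.* Let $\ell_{g,r}$ be the score of the tuple $z_{g,r}$. If $r\ge1$ and $e_{g,r}=1$, this tuple is never delivered, so $\omega$ does not depend on its numerator. Hence $\mathbb E\{\ell_{g,r}e_{g,r}/q_g\mid\omega\}=0$, and

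$$
\mathbb E\{\ell_{g,r}\mid\omega\}=\mathbb E\Big\{\ell_{g,r}\frac{q_g-e_{g,r}}{q_g}\,\Big|\,\omega\Big\}. \tag{7}
$$

Given all other variables, $q_g$ has density proportional to

$$
\varphi(q)=\nu(q)\prod_{r\in\mathcal R_g}q^{e_{g,r}}(1-q)^{1-e_{g,r}}.
$$

Since $\int(q\varphi(q))'\,dq=0$, the variable

$$
1+\frac{q_g\nu'(q_g)}{\nu(q_g)}+\sum_{r\in\mathcal R_g}\frac{e_{g,r}-q_g}{1-q_g}
$$

has conditional mean zero. Both $\omega$ and $\ell_{g,0}$ are functions of the other variables, so

$$
\mathbb E\{\ell_{g,0}\mid\omega\}=\mathbb E\Big\{\ell_{g,0}\Big(-\frac{q_g\nu'(q_g)}{\nu(q_g)}+\sum_{r\in\mathcal R_g}\frac{q_g-e_{g,r}}{1-q_g}\Big)\,\Big|\,\omega\Big\}. \tag{8}
$$

Summing (7) and (8) gives $\mathbb E\{\sum_i\ell_{i,x}\mid\omega\}=\mathbb E\{A_x+\sum_{r=1}^RB_{r,x}\mid\omega\}$, where

$$
A_x=-\sum_{g\text{ at }x}\ell_{g,0}\frac{q_g\nu'(q_g)}{\nu(q_g)},\qquad
B_{r,x}=\sum_{g\text{ at }x:\ r\in\mathcal R_g}(q_g-e_{g,r})D_{g,r},\qquad
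D_{g,r}=\frac{\ell_{g,r}}{q_g}+\frac{\ell_{g,0}}{1-q_g}.
$$

The summands of $A_x$ are independent and centred, so

$$
\mathbb EA_x^2\le144\cdot9\pi^2\,\Lambda. \tag{9}
$$

*Step 4: separating the rounds.* Let $W$ consist of all bijections, all rates and the leaders' numerators. Let $\zeta_r$ consist of $e_{g,r}$ and the numerator of $z_{g,r}$, for the groups active in round $r$. Given $W$, the variables $\zeta_1,\dots,\zeta_R$ are independent, and $B_{r,x}$ is a centred function of $\zeta_r$.

Let $\omega_r$ be the state after round $r$. Then $\omega_0$ is a function of $W$, and $\omega_r$ is a function of $(W,\omega_{r-1},\zeta_r)$. Given $W$, prescribing the path $\omega_0,\dots,\omega_R$ therefore imposes a separate constraint on each $\zeta_r$. It follows that

$$
\bar B_{r,x}:=\mathbb E\{B_{r,x}\mid W,\omega_0,\dots,\omega_R\}=\mathbb E\{B_{r,x}\mid W,\omega_{r-1},\omega_r\}.
$$

Moreover, $\mathbb E\{\bar B_{r,x}\mid W,\omega_0,\dots,\omega_{r-1}\}=\mathbb E\{B_{r,x}\mid W\}=0$. The $\bar B_{r,x}$ are thus orthogonal for different $r$, and Jensen's inequality gives

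$$
J_x(\theta)\le2\,\mathbb EA_x^2+2\sum_r\mathbb E\bar B_{r,x}^2. \tag{10}
$$

*Step 5: one round.* Fix a round $r$ of block $j$. For each active group, write $\{z_{g,0},z_{g,r}\}=\{v_g,v_g'\}$, where $v_g$ belongs to the agent with the smaller index. Set

$$
(\varepsilon_g,\rho_g)=\begin{cases}(1,\ q_g)&\text{if }v_g\text{ is the leader},\\(-1,\ 1-q_g)&\text{otherwise}.\end{cases}
$$

Let $\alpha_g\in\{0,1\}$ indicate that $v_g$ is delivered in round $r$. Writing $\ell(v)$ for the score of a tuple $v$, we have in both cases

$$
q_g-e_{g,r}=\varepsilon_g(\rho_g-\alpha_g),\qquad 
D_{g,r}=\frac{\ell(v_g')}{\rho_g}+\frac{\ell(v_g)}{1-\rho_g}. \tag{11}
$$

The essential point is that this expression for $D_{g,r}$ does not involve $\varepsilon_g$.

Let $V$ consist of all numerators (indexed by agent and point), the rates of the inactive groups, the $\rho_g$ of the active groups, and all bijections, with only the order within each active pair $\{z_{g,0},z_{g,r}\}$ withheld. Conditionally on $V$:

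- $\varepsilon$ is a uniform sign vector, because the bijections are uniform and $\nu$ is symmetric;
- the $\alpha_g$ are independent Bernoulli$(\rho_g)$ variables, independent of $(\varepsilon,\omega_{r-1})$;
- $\omega_r$ is a function of $(\omega_{r-1},\alpha)$;
- the $D_{g,r}$ are constants with $|D_{g,r}|\le96\sqrt{\bar\kappa_j}$.

By (11), Lemma 4 applies conditionally on $V$, with $X_g=(\rho_g-\alpha_g)D_{g,r}$, $k=S|\mathcal X|$, and the groups partitioned by their points $x$. Since $W$ is a function of $(V,\varepsilon)$, Jensen's inequality yields

$$
\sum_x\mathbb E\bar B_{r,x}^2\le2\cdot96^2\,\bar\kappa_jS|\mathcal X|.
$$

The sum over all rounds is at most $2\cdot96^2|\mathcal X|\Lambda$. Together with (6), (9) and (10), this proves (5).

*Step 6: from information to error.* Let $\Theta=\min\{L\Delta,1/(20\sqrt{C_0N_S^+})\}$, and draw $\theta$ uniformly from $[0,\Theta]^{\mathcal X}$. Step 1 allows this because $N_S^+\ge\kappa_1$. Let $P_\theta$ be the law of $\omega$, and let $\theta^x$ be $\theta$ with coordinate $x$ set to zero.

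We have $\partial_{\theta_x}P_\theta(w)=\mathbb E\{\mathbf 1_{\omega=w}\sum_i\ell_{i,x}\}$, so $\|\partial_{\theta_x}P_\theta\|_1\le\sqrt{J_x(\theta)}$. Integrating in $\theta_x$ and using (5) and the Cauchy–Schwarz inequality, the average of $\|P_\theta-P_{\theta^x}\|_1$ over $\theta$ and $x$ is at most

$$
\Theta\sqrt{C_0N_S^+}\le\frac1{20}.
$$

If $\omega$ is drawn from $P_{\theta^x}$, it is independent of $\theta_x$. In that case $|\hat m(x)-\theta_x|<\Theta/40$ has probability at most $1/20$. Under $P_\theta$, its probability averaged over $\theta$ and $x$ is therefore at most $1/10$. This holds for every seed, hence also for a random seed. Some fixed $\theta$ then satisfies the theorem. ∎

**Proof of Proposition 1.** Use the family of Step 1 with one point, $\sigma=1$ and scores $\ell_i$. Let $\alpha_i,\varepsilon_i$ be independent uniform signs. First deliver the tuples with $\alpha_i=1$, reaching a state $\omega'$. Then deliver those with $\varepsilon_i=1$, reaching $\omega$.

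Condition on the set of delivered tuples, including their numerators. If agent $i$ is heard, $\alpha_i\varepsilon_i$ has conditional mean $-1/3$. Otherwise, both $\ell_i$ and $\alpha_i\varepsilon_i\ell_i$ have conditional mean zero. Since $\omega$ is a function of this set,

$$
\mathbb E\Big\{\sum_i\ell_i\,\Big|\,\omega\Big\}=-3\,\mathbb E\Big\{\sum_i\varepsilon_i\alpha_i\ell_i\,\Big|\,\omega\Big\}.
$$

Given all numerators, $\omega'$ is a function of $\alpha$, and $\omega$ is a function of $(\omega',\varepsilon)$. Apply Lemma 4 with $X_i=\alpha_i\ell_i$, $D=24\sqrt\kappa$ and a constant initial state. By Jensen's inequality, the Fisher information of $\omega$ is at most $18\cdot24^2\kappa S$. Step 6, with this quantity in place of $C_0N_S^+$, and the first paragraph of the proof of Corollary 1 finish the argument. ∎

**Lemma 3.** *Let $\kappa\in\mathbb N$ and $0\le\theta\le1/(12\sqrt\kappa)$. There are $\eta_1,\dots,\eta_\kappa$ with $\mathbb E\{e^{\gamma\eta_n}\mid\eta_1,\dots,\eta_{n-1}\}\le e^{\gamma^2/2}$ for all $\gamma\in\mathbb R$, such that $\psi=\sum_n(\theta+\eta_n)$ has density*

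$$
f_{\kappa,\theta}(v)=\frac{1+12\theta v}{\sqrt\kappa},\qquad|v|\le\frac{\sqrt\kappa}2 .
$$

*The score of this family is centred and bounded in absolute value by $12\sqrt\kappa$.*

*Proof.* The density has mean $\kappa\theta$ and is at least $1/(2\sqrt\kappa)$ on its support. Its quantile function $Q$ is therefore $2\sqrt\kappa$-Lipschitz. Let $G_1,\dots,G_\kappa$ be independent standard normal variables, with distribution function $\Phi$. Then

$$
\psi=Q\Big(\Phi\Big(\kappa^{-1/2}\sum_nG_n\Big)\Big)
$$

has the required density and is $1$-Lipschitz in each $G_n$.

Put $\eta_n=\mathbb E\{\psi\mid G_1,\dots,G_n\}-\mathbb E\{\psi\mid G_1,\dots,G_{n-1}\}$. These variables sum to $\psi-\kappa\theta$. Given $G_1,\dots,G_{n-1}$, the variable $\eta_n$ is a centred $1$-Lipschitz function of $G_n$. Every such function $F$ satisfies $\mathbb Ee^{\gamma F(G_n)}\le e^{\gamma^2/2}$ by Gaussian concentration [13, Theorem 5.5], and the tower property gives the noise condition. The score equals $12v/(1+12\theta v)$, which has the stated properties. ∎

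The last lemma is a Fisher-information form of the fact that $k$ communicated bits reveal only $O(k)$ samples' worth of information about a correlation; see [14]. Its trace estimate is the one used for quantized scores in [15].

**Lemma 4.** *Let $\varepsilon$ be a uniform sign vector, and let $\alpha$ be independent of the pair $(\varepsilon,\omega)$. Suppose that $\omega$ and $\omega'=F(\omega,\alpha)$ each take at most $2^k$ values. Let $X=X(\alpha)$ have independent centred coordinates, each lying in an interval of length $D$. Then, for every partition $\mathcal P$ of the coordinates,*

$$
\sum_{H\in\mathcal P}\mathbb E\Big(\mathbb E\Big\{\sum_{g\in H}\varepsilon_gX_g\,\Big|\,\varepsilon,\omega,\omega'\Big\}\Big)^2\le2D^2k .
$$

*Proof.* Rescale so that $D=2$. Then $\mathbb EXX^\top\preceq I$, and Hoeffding's lemma gives $\mathbb Ee^{\gamma^\top X}\le e^{\|\gamma\|_2^2/2}$. For an event $E$ and $\mu=\mathbb E\{X\mid E\}$, Jensen's inequality gives

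$$
\mathbb P(E)\,e^{\|\mu\|_2^2}\le\mathbb Ee^{\mu^\top X}\le e^{\|\mu\|_2^2/2},
$$

so $\|\mu\|_2^2\le2\log(1/\mathbb P(E))$.

For each value $w$ of $\omega$, let $\mu_w=\mathbb E\{X\mid F(w,\alpha)\}$. Then $0\preceq\mathbb E\mu_w\mu_w^\top\preceq I$. The trace of this matrix is at most twice the entropy of $F(w,\alpha)$, hence at most $2k\log2$. Its block-diagonal part $\Sigma_w$ with respect to $\mathcal P$ satisfies the same bounds. By the independence of $\alpha$ and $(\varepsilon,\omega)$, the sum in the statement equals $\mathbb E\,\varepsilon^\top\Sigma_\omega\varepsilon$.

For a fixed $w$ and an independent standard normal vector $G$,

$$
\mathbb Ee^{\varepsilon^\top\Sigma_w\varepsilon/4}
=\mathbb Ee^{\varepsilon^\top\Sigma_w^{1/2}G/\sqrt2}
\le\mathbb Ee^{G^\top\Sigma_wG/4}
=\det(I-\Sigma_w/2)^{-1/2}
\le e^{\operatorname{tr}\Sigma_w/2}\le2^k .
$$

Another application of Jensen's inequality yields

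$$
\mathbb E\,\varepsilon^\top\Sigma_\omega\varepsilon\le4\log\sum_w\mathbb Ee^{\varepsilon^\top\Sigma_w\varepsilon/4}\le8k\log2\le2D^2k.\qquad∎
$$
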